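# A Direct Proof of Fritz John Type Converse Duality in Nondifferentiable Continuous Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The converse duality theorem of Husain, Ahmed and Shah for a nondifferentiable continuous programming problem is derived from one inequality, without applying a multiplier rule to the dual. Their generalized convexity, closed range and linear independence hypotheses are retained, and their end conditions on the multipliers are dropped. The Euler operator is taken to be continuously differentiable. Their second order hypothesis is imposed on the whole domain of the adjoint operator; an example shows that the theorem fails if it is imposed only on continuous piecewise smooth functions. Their weak and strong duality theorems are shown to be false as printed. Weak duality is proved under a nondegeneracy condition, strong duality with measures as multipliers under a closed range condition, and strict converse duality when the two values agree.

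**Key words:** Fritz John type duality; Converse duality; Generalized convexity; Lyusternik–Graves theorem

## 1. INTRODUCTION

A dual problem built on the Fritz John conditions is attractive because these conditions need no constraint qualification. Weir and Mond [1] introduced such a dual in nonlinear programming. Duality for variational problems goes back to Mond and Hanson [2], and Chandra *et al.* [3] allowed a square root term in the objective. Husain *et al.* [4] combined these themes for problems with equality and inequality constraints.

The most substantial result of [4] is its converse duality theorem, Theorem 5, which we take as the main theorem. Its proof follows the usual method (see Craven and Mond [5], and [3]) of applying the Fritz John conditions to the dual itself. This produces seven new multipliers and twelve relations, from which feasibility and equality of the objectives are extracted separately.

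Here we move the dual multipliers a little towards arbitrary ones and compute the change in the objective. The resulting inequality gives both primal constraints and the square root term at once. Letting a stationary point follow its multipliers is a classical idea, associated with the early converse theorems of Hanson [6] and Huard [7], and the computation is the familiar envelope identity. The second order and independence hypotheses are used through the same pairing as in [4]. What we add is a choice of perturbation that preserves all the dual constraints and needs only a closed range.

Not everything in [4] can be proved as printed. The proof of its Theorem 5 treats a functional on a Banach space as a piecewise smooth function. We apply the second order hypothesis to the functional itself, and Example 3 shows that the distinction matters. Theorems 2 and 3 of [4] are false (Examples 1 and 2), and its Theorem 4 is deduced from its Theorem 3. We prove amended versions of these three results. No result of [4] is used.

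## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

Let $I=[a,b]$. Let $f,g,h$ be continuously differentiable on $I\times R^n\times R^n$, with values in $R$, $R^m$, $R^k$. Let $B(t)$ be a continuous, symmetric, positive semidefinite matrix. As in [4], piecewise smooth functions are continuous. The primal problem, over piecewise smooth $x$, is

**(CEP):** Minimize
$$\Phi(x)=\int_I\{f(t,x,\dot x)+(x^TBx)^{1/2}\}\,dt$$
subject to
$$x(a)=\alpha,\quad x(b)=\beta,\quad g(t,x,\dot x)\le0,\quad h(t,x,\dot x)=0,\quad t\in I.$$

Put
$$F(u,w)=\int_I\{f(t,u,\dot u)+u^TBw\}\,dt,$$
$$G(u,y)=\int_I y^Tg(t,u,\dot u)\,dt,\qquad H(u,z)=\int_I z^Th(t,u,\dot u)\,dt.$$
A prime on $F,G,H$ denotes the first variation in $u$, acting on variations that vanish at $a$ and $b$. The Schwarz inequality gives
$$F(x,w)\le\Phi(x)\quad\text{whenever } w^TBw\le1 \text{ on } I. \tag{1}$$

We use the following definitions.

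(i) A functional $\Theta$ is *pseudoconvex* if $\Theta'(u)(x-u)\ge0$ implies $\Theta(x)\ge\Theta(u)$. It is *strictly pseudoconvex* if the last inequality is strict for $x\ne u$.

(ii) $\Theta$ is *quasiconvex* if its sublevel sets are convex. Then $\Theta(x)\le\Theta(u)$ implies $\Theta'(u)(x-u)\le0$. Pseudoconvex functionals are quasiconvex.

(iii) $G$ is *semi-strictly pseudoconvex* if $G(\cdot,y)$ is pseudoconvex for every $y\ge0$ that vanishes nowhere. The word "strictly" seems to be missing from this definition in [4]; our results and examples hold with or without it.

Under (iii), $G(\cdot,y)$ is quasiconvex for every $y\ge0$, being the pointwise limit of $G(\cdot,y+\varepsilon\mathbf 1)$ as $\varepsilon\downarrow0$.

Besides the Hahn–Banach theorem, the main proof uses two standard facts about Banach spaces.

**(A)** If the range of a bounded linear operator has finite codimension, it is closed. This follows from the open mapping theorem.

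**(B)** (Lyusternik–Graves; see [8, Chapter 5].) Let $\Psi$ be continuously differentiable near $\bar\xi$, with $\Psi'(\bar\xi)$ onto. There is $c>0$ such that, for all $\xi$ near $\bar\xi$ and $\eta$ near $\Psi(\bar\xi)$, some $\xi^*$ satisfies $\Psi(\xi^*)=\eta$ and $\|\xi^*-\xi\|\le c\|\Psi(\xi)-\eta\|$.

## 3. FRITZ JOHN TYPE DUALITY

The dual of [4], over $r\in R$ and piecewise smooth $u,y,z,w$, is

**(F$_r$CED):** Maximize $F(u,w)$ subject to $u(a)=\alpha$, $u(b)=\beta$ and
$$rF'(u,w)+G'(u,y)+H'(u,z)=0, \tag{2}$$
$$G(u,y)\ge0,\qquad H(u,z)\ge0, \tag{3}$$
$$w^TBw\le1,\qquad (r,y(t))\ge0,\qquad (r,y(t),z(t))\ne0,\qquad t\in I. \tag{4}$$

By the du Bois-Reymond lemma, it is enough to test (2) on smooth variations, and (2) is equivalent to the Euler equation
$$r(f_u+Bw)+y^Tg_u+z^Th_u-D(rf_{\dot u}+y^Tg_{\dot u}+z^Th_{\dot u})=0.$$
Here $D=d/dt$, and the expression under $D$ is continuous across corners.

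**Theorem 1 (Weak Duality):** Let $x$ be feasible for (CEP) and $(r,u,y,z,w)$ for (F$_r$CED). Let $F(\cdot,w)$ be pseudoconvex and $G(\cdot,y)$, $H(\cdot,z)$ quasiconvex. Assume also that

(N) $r>0$, or one of $G(\cdot,y)$, $H(\cdot,z)$ is strictly pseudoconvex.

Then $F(u,w)\le\Phi(x)$.

*Proof.* By (1) we may assume $v=x-u\ne0$. Since $G(x,y)\le0\le G(u,y)$, we have $G'v\le0$, and likewise $H'v\le0$. For a strictly pseudoconvex functional the inequality is strict. Thus (2) and (N) give $r>0$ and $F'v\ge0$. Hence $F(u,w)\le F(x,w)\le\Phi(x)$. □

**Example 1.** Theorem 2 of [4] omits (N). Take $I=[0,1]$, $\alpha=\beta=0$, $B=0$, $f=x^2$, $g=x^2-1$ and $h=\dot x$. All its convexity hypotheses hold, and the primal minimum is $0$. But $(r,y,z)=(0,0,1)$ is dual feasible with every $u$ vanishing at the ends. The dual supremum is therefore $+\infty$.

**Example 2.** Theorem 3 of [4] asserts that every primal optimum yields a dual feasible point. Take $I=[0,1]$, $\alpha=\beta=0$, $B=0$, $f=x$ and $g=-tx$, with no equality constraint. Then $x=0$ is optimal. Equation (2) reads $r=ty(t)$, which forces $r=0$ and $y=0$. So the dual is infeasible. The same happens if two coordinates and the constraint $\dot x_2-x_3=0$ are adjoined. This also refutes the necessary conditions as quoted in Theorem 1 of [4].

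Strong duality is restored by admitting measures, with $G=\int g^Tdy$ and $H=\int h^Tdz$. The argument is the standard separation argument (compare [9]) and is not needed for converse duality.

Given $\bar x$, let $S$ be the disjoint union of the closed intervals into which its corners divide $I$. Let $X_0$ consist of the continuous variations that are $C^1$ on each of these intervals. Let $A_g$ and $A_h$ be the linearizations of $g$ and $h$ at $\bar x$, mapping $X_0$ into continuous functions on $S$.

**Theorem 2 (Strong Duality):** Let $\bar x$ be optimal for (CEP), and let $A_h$ have closed range. There are $r\ge0$ and measures $y\ge0$ and $z$ on $S$, not all zero, and a measurable $w$ with $w^TBw\le1$, such that (2) holds on $X_0$ at $u=\bar x$ and
$$G(\bar x,y)=H(\bar x,z)=0,\qquad F(\bar x,w)=\Phi(\bar x).$$
This point is optimal for the dual with such multipliers and with $u\in\bar x+X_0$, provided the hypotheses of Theorem 1 hold at each feasible point of that dual.

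*Proof.* Write $\Phi=F_0+N$, where $N(x)=\|B^{1/2}x\|_{L^1}$. The subgradients of $N$ at $\bar x$ are the functionals $v\mapsto\int v^TBw\,dt$ with $w^TBw\le1$ and $\int\bar x^TBw\,dt=N(\bar x)$. If $A_h$ is not onto, take any such $w$, $r=0$, $y=0$, and a nonzero $z$ annihilating its range.

Otherwise put $\varphi(v)=F_0'v+N(\bar x+v)-N(\bar x)$ and $\bar g=g(t,\bar x,\dot{\bar x})$. No $v\in\ker A_h$ has both $\varphi(v)<0$ and $\bar g+A_gv<0$ on $S$. Indeed, (B) would then give feasible points $\bar x+\varepsilon v+o(\varepsilon)$ with objective at most $\Phi(\bar x)+\varepsilon\varphi(v)+o(\varepsilon)$. Separation now yields a nonzero $(r,y)\ge0$ with
$$r\varphi(v)+\int(\bar g+A_gv)^Tdy\ge0,\qquad v\in\ker A_h.$$
Taking $v=0$ gives $G(\bar x,y)=0$, so this convex function is least at $0$. By the sum rule for subgradients, $rF'+G'$ vanishes on $\ker A_h$ for some $w$ as above. Since $A_h$ is onto, $rF'+G'=-z\circ A_h$ for a measure $z$. The last assertion follows from the proof of Theorem 1. □

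**Theorem 3 (Strict-Converse Duality):** In Theorem 1, suppose that $F(\cdot,w)$ is strictly pseudoconvex and $F(u,w)=\Phi(x)$. Then $u=x$.

*Proof.* If $u\ne x$, the proof of Theorem 1 gives $F(u,w)<F(x,w)\le\Phi(x)$. □

We turn to the main theorem. Fix a dual optimum $(\bar r,\bar x,\bar y,\bar z,\bar w)$. As in [4], the left side of (2) is regarded as a map
$$Q:R\times(\bar x+X)\times Y\times Z\times W\to U.$$
The spaces are not fully specified there. We allow any choice with the following properties.

- $X,Y,Z,W$ are Banach spaces of piecewise smooth functions. The members of $X$ vanish at $a$ and $b$, and $X$ contains all smooth functions that do so. The spaces $Y,Z,W$ contain all smooth functions, and contain $\bar y,\bar z,\bar w$ respectively.
- The norm of $X$ dominates $\|v\|_\infty+\|\dot v\|_\infty$, and the other three norms dominate the supremum norm.
- $U$ is a Banach space of linear functionals on $X$, and $Q$ is continuously differentiable.

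The *standard choice*, for $f,g,h\in C^3$, $\bar x\in C^2$ and $C^1$ multipliers, uses $C^2$ functions for $X$, $C^1$ functions for $Y,Z,W$, and $U=C(I,R^n)$. A function $\phi\in U$ acts by $v\mapsto\int\phi^Tv\,dt$.

Let $J=Q_u$ at the optimum, and put $J^*\sigma=\sigma\circ J$ for $\sigma\in U^*$. The *domain of the adjoint* consists of those $\sigma$ for which $J^*\sigma\in U$. Write $\theta$ for the Euler expression. For a smooth function $\sigma$ in this domain,
$$\sigma(J^*\sigma)=\int_I\{\sigma^T\theta_x-D(\sigma^T\theta_{\dot x})+D^2(\sigma^T\theta_{\ddot x})\}\,\sigma\,dt,$$
which is the integral in hypothesis (H$_5$) of [4].

**Theorem 4 (Converse Duality):** Let $(\bar r,\bar x,\bar y,\bar z,\bar w)$ be optimal for (F$_r$CED), with spaces as above. Assume that

(H$_1$) $F(\cdot,\bar w)$ is pseudoconvex;

(H$_2$) $G$ is semi-strictly pseudoconvex;

(H$_3$) $H(\cdot,\bar z)$ is quasiconvex;

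(H$_4$) the full derivative $Q'$ at the optimum has closed range;

(H$_5$) for $\sigma$ in the domain of the adjoint, $\sigma(J^*\sigma)=0$ implies $\sigma=0$;

(H$_6$) $G'(\bar x,\bar y)$ and $H'(\bar x,\bar z)$ are linearly independent.

Then $\bar x$ is optimal for (CEP), and $\Phi(\bar x)=F(\bar x,\bar w)$.

*Proof.* By (2) and (H$_6$), $\bar r>0$. Dividing $(\bar r,\bar y,\bar z)$ by $\bar r$, we may take $\bar r=1$. Bars will denote values at the optimum. Write $p=(y,z,w)$ and $L(u,p)=F+G+H$, and call $p$ *admissible* if $y\ge0$ and $w^TBw\le1$ on $I$. We shall show that
$$L(\bar x,q)\le\bar F\quad\text{for every continuous admissible } q. \tag{5}$$

*Step 1: linearization.* Near $\bar\xi=(\bar x,1,1,\bar p)$ define
$$\Psi(u,\lambda,\nu,p)=(F'+\lambda G'+\nu H',\;G,\;H)\in U\times R^2.$$
Its derivative in $(u,\lambda,\nu)$ at $\bar\xi$ is
$$T(v,\lambda,\nu)=(Jv+\lambda\bar G'+\nu\bar H',\;\bar G'v,\;\bar H'v).$$
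If $(\sigma,c_1,c_2)$ annihilates the range of $T$, then
$$J^*\sigma=-c_1\bar G'-c_2\bar H',\qquad \sigma(\bar G')=\sigma(\bar H')=0.$$
Hence $\sigma(J^*\sigma)=0$. So $\sigma=0$ by (H$_5$), and $c_1=c_2=0$ by (H$_6$). Thus $T$ has dense range.

The first component of $\Psi'(\bar\xi)$ has the same range as $Q'$, because $Q_r=\bar F'=-\bar G'-\bar H'$. This range is dense and, by (H$_4$), closed, so it is $U$. The range of $\Psi'(\bar\xi)$ is therefore dense and of codimension at most two. By (A), $\Psi'(\bar\xi)$ is onto.

*Step 2: proof of (5).* By uniform approximation we may take $q=(y,z,w)$ smooth, with $y>0$ and $w^TBw<1$ on $I$. All triples near $q$ are then admissible. Fix a small $\delta>0$. Since $T$ has dense range, there is $e\in X\times R^2$ with
$$\|\bar\Psi+\Psi'(\bar\xi)(e,q-\bar p)\|<\delta .$$
For small $\varepsilon>0$, the value of $\Psi$ at $\bar\xi+\varepsilon(e,q-\bar p)$ is then within $\delta\varepsilon$ of $(1-\varepsilon)\bar\Psi$. So (B) gives $\xi_\varepsilon=(u_\varepsilon,\lambda_\varepsilon,\nu_\varepsilon,p_\varepsilon)=\bar\xi+O(\varepsilon)$ with
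$$\Psi(\xi_\varepsilon)=(1-\varepsilon)(0,\bar G,\bar H),\qquad p_\varepsilon=(1-\varepsilon)\bar p+\varepsilon q_\varepsilon,\qquad \|q_\varepsilon-q\|\le c\delta,$$
where $c$ does not depend on $\delta$.

The triple $p_\varepsilon$ is admissible by convexity, and $\lambda_\varepsilon,\nu_\varepsilon>0$. Hence $(1,u_\varepsilon,\lambda_\varepsilon y_\varepsilon,\nu_\varepsilon z_\varepsilon,w_\varepsilon)$ satisfies (2)–(4). Now $L$ is continuously differentiable, stationary in $u$ at $(\bar x,\bar p)$, and affine in $p$. Dual optimality therefore gives
$$\begin{aligned}
\bar F\ \ge\ F(u_\varepsilon,w_\varepsilon)&=L(u_\varepsilon,p_\varepsilon)-(1-\varepsilon)(\bar G+\bar H)\\
&=L(\bar x,p_\varepsilon)-(1-\varepsilon)(\bar G+\bar H)+o(\varepsilon)\\
&=(1-\varepsilon)\bar F+\varepsilon L(\bar x,q_\varepsilon)+o(\varepsilon).
\end{aligned}$$
Thus $L(\bar x,q_\varepsilon)\le\bar F+o(1)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (5).

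*Step 3: conclusion.* In (5), $y\ge0$ and $z$ may be arbitrarily large. Hence $g\le0$ and $h=0$ along $\bar x$, so $\bar x$ is feasible. Taking $y=0$, $z=0$ and $w=\bar x/(s+\bar x^TB\bar x)^{1/2}$, and letting $s\downarrow0$, gives $\Phi(\bar x)\le\bar F$. By (H$_1$)–(H$_3$) and Theorem 1 with $r=1$, we have $\bar F\le\Phi(x)$ for every feasible $x$. □

The assumption in [4] that $\bar y$ and $\bar z$ vanish at $a$ and $b$ was not needed.

**Remark.** Whenever the domain of the adjoint consists of smooth functions, (H$_5$) follows from the hypothesis printed in [4]. This happens for the standard choice if the Hessian of $\bar rf+\bar y^Tg+\bar z^Th$ in $\dot x$ is nonsingular along $\bar x$. Indeed, $J$ is then symmetric and Fredholm of index zero, so the annihilator of its range is $\ker J$. If $J^*\sigma=\phi\in U$, then $\phi$ is orthogonal to $\ker J$, so $\phi=Jv$ for some $v\in X$. Hence $\sigma-v\in\ker J$, and $\sigma\in X$. In this case (H$_4$) is automatic.

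**Example 3.** In general, (H$_5$) cannot be restricted to continuous piecewise smooth $\sigma$. Let $I=[-1,1]$, $n=2$, $\alpha=\beta=0$ and $B=0$, with the standard spaces. Choose a $C^\infty$ function $\rho$ that is positive on $(0,1)$ and zero elsewhere. Put
$$f=\tfrac12\rho\dot x_1^2+\tfrac12(1-t^2)\dot x_2^2-\ell(t)^Tx,\qquad h=t\dot x_2,$$
$$g=\rho+x_1+(1-2t)\dot x_1+\tfrac12\big(\sqrt{1+|x|^2}-1\big).$$
Take $\bar r=1$, $\bar x=0$, $\bar y(t)=\rho(-t)$, $\bar z=1-t^2$ and $\bar w=0$. With
$$\ell=\bar G'+\bar H'=\big(\bar y-D((1-2t)\bar y),\;-D(t\bar z)\big),$$
this point is dual feasible. Hypotheses (H$_1$)–(H$_3$) and (H$_6$) hold, and $\bar y,\bar z$ vanish at the ends.

Up to a compact operator, $Q'$ is
$$(v,y,z)\mapsto-D\big(\rho\dot v_1+(1-2t)y,\;(1-t^2)\dot v_2+tz\big).$$
In each component the two coefficients have no common zero. So the range has finite codimension, and (H$_4$) holds. For continuous piecewise smooth $\sigma$, with or without end conditions, integration by parts turns the integral in (H$_5$) into
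$$\int_I\{\rho\dot\sigma_1^2+(1-t^2)\dot\sigma_2^2+\tfrac12\bar y|\sigma|^2\}\,dt,$$
which vanishes only for $\sigma=0$.

At any dual feasible point, integrating the first component of the Euler equation over $[0,1]$ gives
$$y(0)+y(1)+\int_0^1yg_{x_1}\,dt=0.$$
Since $g_{x_1}\ge\frac12$, we get $y=0$ on $[0,1]$. If $r=0$, the same linear equation gives $y=0$ on $I$. Then $D(tz)=0$ gives $z=0$, contrary to (4). So $r>0$. Moreover $G(0,y)=H(0,z)=0$, and the proof of Theorem 1 with $x=0$ shows that $F(u,w)\le0=\bar F$.

Our point is thus dual optimal. Yet $\bar x$ is not primal feasible, since $g(t,0,0)=\rho(t)$. The full hypothesis (H$_5$) fails here: the step function $\sigma=(1_{[0,1]},0)$ has $J^*\sigma=0$.

## 4. PROBLEMS WITH NATURAL BOUNDARY VALUES

Delete the end conditions from both problems, and let all variations, including those in $X$ and $X_0$, have free ends. Condition (2) then consists of the Euler equation together with
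$$rf_{\dot u}+y^Tg_{\dot u}+z^Th_{\dot u}=0\quad\text{at } t=a \text{ and at } t=b.$$
The standard space $U$ becomes $C(I,R^n)\times R^n\times R^n$. Theorems 1–4 hold with the same proofs, since these use (2) only as an identity between first variations.

## 5. NONLINEAR PROGRAMMING PROBLEMS

If the data do not depend on $t$ or $\dot x$, and functions are replaced by vectors, the same proofs apply to the problem of minimizing $f(x)+(x^TBx)^{1/2}$ subject to $g(x)\le0$ and $h(x)=0$. For $B=0$ this is the problem of Husain and Srivastav [10]. The closed range conditions are automatic, and the multipliers of Theorem 2 are vectors. For $C^2$ data, (H$_5$) says that the Hessian of the Lagrangian is definite. The operator $T$ is then an invertible matrix, so the ordinary implicit function theorem can replace (A) and (B) in the proof of Theorem 4.
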